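\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}_d}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\talg}{\tilde{\mathcal{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat F}
\newcommand{\Sub}{\mathsf{Sub}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Machine Unlearning Utility for Convex Losses}
\author{Claude}
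\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unlearning algorithm must erase the influence of up to $m$ of its $n$ training samples on request. For smooth strongly convex losses in dimension $d$, Regehr, Kamath, and Lowy determined the optimal excess population risk of $(\eps,\delta)$-unlearning to within the condition number $\kappa$, and left that gap open. We close it. In units of $L^2/\mu$, for $m\le n/2$ and $\delta\le 1/2$, the minimax risk is, up to universal constants,
\[
\frac1n+\Big(\frac mn\Big)^2\min\Big\{e^{-\eps/(d+1)},\ \Big(1+\frac{\kappa m}{n}\Big)^{d/(d+2)}e^{-2\eps/(d+2)}\Big\}.
\]
Thus neither of the earlier bounds is tight. Our algorithm satisfies pure $\eps$-unlearning and keeps the earlier $\tilde O(\kappa n)$ gradient complexity.

We also obtain matching upper and lower bounds without smoothness, without strong convexity, and without either. One ingredient is that retraining on a random subsample of the retained data is an optimal exact unlearner, in every dimension and against adversarial deletions.
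\end{abstract}

\section{Introduction}

People who contribute data to a model may later withdraw it. Machine unlearning \cite{CY15,GGHM20} asks that the model then be updated so that it looks as if the withdrawn samples had never been collected. We study how much accuracy this must cost in stochastic convex optimization (SCO). The learner draws $Z\sim P^n$ and aims to solve
\[
\min_{w\in\WW}\big\{F_P(w):=\E_{z\sim P}[f(w,z)]\big\},\qquad \WW\subseteq\R^d .
\]
Its error is the \emph{excess population risk} $\Delta F_P(w):=F_P(w)-\min_\WW F_P$. An adversary who has seen $Z$ then names a set $U$ of at most $m$ samples. The updated model must be $(\eps,\delta)$-indistinguishable from one trained on $Z\setminus U$. We write $\gamma:=m/n$.

Sekhari et al.\ \cite{SAKS21} began the study of population risk in this model, and Allouah et al.\ \cite{AKGK25} continued it. The best bounds we know of are due to Regehr, Kamath, and Lowy \cite{RKL26}. They consider $L$-Lipschitz, $\mu$-strongly convex, $\beta$-smooth losses whose population minimizer is stationary, and prove that the minimax risk $\alpha^*$ obeys
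\begin{equation}\label{eq:old}
\frac{L^2}{\mu}\Big(\frac1n+\gamma^2e^{-2\eps/(d+2)}\Big)\ \lesssim\ \alpha^*\ \lesssim\ \kappa\,\frac{L^2}{\mu}\Big(\frac1n+\gamma^2e^{-2\eps/(d+2)}\Big),\qquad \kappa:=\beta/\mu .
\end{equation}
This settles mean estimation, where $\kappa=1$. When strong convexity comes from a regularizer, however, $\kappa$ is typically polynomial in $n$. For nonsmooth losses the upper bound is vacuous. Closing the gap is the first open problem listed in \cite{RKL26}, which also names nonsmooth and non-strongly convex losses as further goals.

\begin{center}
\fbox{\parbox{0.8\linewidth}{\textbf{Question.} How does the optimal risk of $(\eps,\delta)$-unlearning depend on the conditioning of the loss, and what is it when smoothness or strong convexity fails?}}
\end{center}

\paragraph{Our contributions.}
We answer both parts up to constant factors. In the setting of \eqref{eq:old}, where $n-m=\Omega(n)$,
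\begin{equation}\label{eq:new}
\alpha^*\asymp\frac{L^2}{\mu}\Big(\frac1n+\gamma^2\min\big\{e^{-\eps/(d+1)},\ (1+\gamma\kappa)^{d/(d+2)}e^{-2\eps/(d+2)}\big\}\Big).
\end{equation}
The condition number enters only through $\gamma\kappa$. It has no effect when $\kappa\le n/m$ or when $\eps\lesssim d$. The two branches cross at $\eps=(d+1)\log(1+\gamma\kappa)$, and below this threshold smooth losses are as hard as nonsmooth ones. Both sides of \eqref{eq:old} can be off by a polynomial factor at once. For example, if $d=1$, $m=n/2$, $\kappa=\sqrt n$, and $\eps=\log n$, then \eqref{eq:old} places the rate between $n^{-2/3}$ and $n^{-1/6}$, and the truth is $n^{-1/2}$. Table~\ref{tab} compares the bounds, and Appendix~\ref{app} covers further literature.

\begin{enumerate}
\item \textbf{Tight bounds for smooth strongly convex SCO.} We attain \eqref{eq:new} with pure $\eps$-unlearning and $O(\kappa n\log n)$ gradient queries, without assuming stationarity (Theorem~\ref{thm:ub}). We prove a matching lower bound for all $\delta\le1/2$ (Theorem~\ref{thm:lb}).
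\item \textbf{Tight bounds for general convex losses.} The same theorems allow $\beta=\infty$, $\mu=0$, and every $m<n$. For convex Lipschitz losses on a domain of diameter $D$ and $m\le n/2$, the minimax risk is $\Theta\big(LD(n^{-1/2}+\gamma e^{-\eps/(d+1)})\big)$.
\item \textbf{Optimal exact unlearning.} Retraining on a random subsample of the retained data has risk $O\big(\frac{L^2}{\mu}(\frac1n+\gamma^2)\big)$ for $m\le n/2$, with no dependence on $d$ or $\kappa$ (Proposition~\ref{prop:sub}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Excess risk for strongly convex losses in units of $L^2/\mu$, with $\gamma=m/n$ and $n-m=\Omega(n)$. Only constant factors are hidden.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Rate & Reference\\
\midrule
Retraining ($\eps=0$) & $\kappa\,(1/n+\gamma^2)$ & \cite{RKL26}\\[2pt]
Core-swap & $\kappa\,(1/n+\gamma^2e^{-2\eps/(d+2)})$ & \cite{RKL26}\\[2pt]
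Earlier lower bound & $1/n+\gamma^2e^{-2\eps/(d+2)}$ & \cite{RKL26}\\
\midrule
Subsampled retraining ($\eps=0$) & $1/n+\gamma^2$ & Proposition~\ref{prop:sub}\\[2pt]
New upper and lower bound & $1/n+\gamma^2\min\{e^{-\frac{\eps}{d+1}},(1+\gamma\kappa)^{\frac d{d+2}}e^{-\frac{2\eps}{d+2}}\}$ & Theorems~\ref{thm:ub}, \ref{thm:lb}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
The factor $\kappa$ in \eqref{eq:old} comes from converting distance to risk. The usual way around this conversion is algorithmic stability, but that requires independent samples, and the retained data are chosen by an adversary. We subsample them, a defense proposed in \cite{BLMT22,BV24}. A constant-fraction subsample has density at most $e^m$ relative to an i.i.d.\ sample. Such a change of measure normally costs $\sqrt{m/n}$, but for nonnegative losses it costs only $m/n$. We therefore split the loss into a linear part, which is a mean estimation problem, and a nonnegative remainder.

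For $\eps\gg d$ we use the mixture idea behind the core-swap algorithm of \cite{RKL26}: a likely ``core'' that depends on the deleted data hides under an unlikely ``cover'' that does not. In their algorithm both are uniform distributions on balls of models. We instead randomize the center of a proximal step, and then take that step using retained data only. The step shapes the noise to the geometry of the loss.

What the retained data cannot reveal is curvature carried by the deleted samples, which can be as large as $\gamma\beta$. Our lower bound places a Huber loss on those samples and then follows the packing argument of \cite{RKL26}.

\subsection{Preliminaries}

Norms are Euclidean, $\bB$ is the closed unit ball, and $\lesssim$ hides universal constants unless stated otherwise. Losses are jointly measurable.

\begin{assumption}[Convex SCO]\label{ass}
Let $L,D>0$, $0\le\mu<\infty$, and $\mu\le\beta\le\infty$. The set $\WW\subseteq\R^d$ is compact and convex with diameter at most $D$. Each $f(\cdot,z)$ is $L$-Lipschitz on $\WW$, and $f(\cdot,z)-\frac\mu2\|\cdot\|^2$ is convex. If $\beta<\infty$, then each $f(\cdot,z)$ has a $\beta$-Lipschitz gradient.
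\end{assumption}

Fix $1\le m<n$. Our bounds are stated in terms of $n_0:=n-m$, $\gamma=m/n$, and
\begin{equation}\label{eq:params}
\lambda:=\max\Big\{\mu,\frac{\gamma L}{D}\Big\},\quad
\Gamma:=\frac{\gamma^2L^2}{\lambda},\quad
A:=1+\frac{\gamma\beta}{\lambda},\quad
\phi:=\min\big\{e^{-\frac{\eps}{d+1}},\,A^{\frac d{d+2}}e^{-\frac{2\eps}{d+2}}\big\}.
\end{equation}
Note that $\Gamma=\min\{\gamma^2L^2/\mu,\gamma LD\}$. Since $\phi$ is nondecreasing in $d$, we may pass to the affine hull of $\WW$ and assume that $\WW$ has interior. Gradients then have norm at most $L$. We fix a point $w_0\in\WW$.

\paragraph{Approximate Unlearning.}
We use the model of \cite{RKL26}, in which the unlearner $\talg(U,Z)$ has access to all the data. Datasets are sequences, and $Z\setminus U$ inherits the order of $Z$.\footnote{If datasets are multisets, the algorithm first orders its input uniformly at random. The induced order on $Z\setminus U$ is uniform, and our utility proofs allow randomized requests, so all guarantees carry over.} We write $W\approx_{\eps,\delta}W'$ if $\Pr(W\in E)\le e^\eps\Pr(W'\in E)+\delta$ for all events $E$, and likewise with $W$ and $W'$ exchanged.

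\begin{definition}[\cite{SAKS21,RKL26}]
The algorithm $\talg$ satisfies $(\eps,\delta)$-unlearning if $\talg(U,Z)\approx_{\eps,\delta}\talg(\emptyset,Z\setminus U)$ whenever $Z\in\ZZ^n$, $U\subseteq Z$, and $|U|\le m$. The case $\delta=0$ is called $\eps$-unlearning.
\end{definition}

\begin{definition}[\cite{RKL26}]
The algorithm $\talg$ has excess unlearning risk $\alpha$ if $\E_{\talg,Z\sim P^N}[\Delta F_P(\talg(U(Z),Z))]\le\alpha$ for all $P$, all $n_0\le N\le n$, and all request strategies with $|Z\setminus U(Z)|\ge n_0$.
\end{definition}

\paragraph{Proximal steps and stability.}
For a dataset $T$, let $\hF_T$ be the average loss on $T$, let $\hat w_T$ be its minimizer over $\WW$, and put
\[
\prox_T^\sigma(v):=\argmin_{w\in\WW}\big\{\hF_T(w)+\tfrac\sigma2\|w-v\|^2\big\},\qquad v\in\R^d .
\]
We use three standard facts.
\begin{itemize}
\item[(F1)] For $\sigma>0$, the map $\prox_T^\sigma$ is $1$-Lipschitz. Also, $w=\prox_T^\sigma(v)$ if and only if $w$ minimizes $\hF_T+\langle\sigma(w-v),\cdot\rangle$ over $\WW$.
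\item[(F2)] If $G$ and $G+h$ are both $\sigma$-strongly convex and $h$ is $B$-Lipschitz, then their minimizers over $\WW$ are at most $B/\sigma$ apart. (Add the two quadratic growth inequalities.)
\item[(F3)] If $X$ is an i.i.d.\ sample and replacing one entry always moves $w(X)$ by at most $\rho$, then $\E[F_P(w(X))-\hF_X(w(X))]\le L\rho$ \cite{BE02,SSSS09}.
\end{itemize}

\section{Upper Bounds for $\eps$-Unlearning}

Until the proof of Theorem~\ref{thm:ub} we assume $\mu>0$ and $n_0\ge8$. That proof removes both restrictions.

\paragraph{Our algorithm.}
Algorithm~\ref{alg:sub} retrains on a random subsample, with an optional regularizer. This alone is optimal when $\eps\lesssim d$. For larger $\eps$, Algorithm~\ref{alg:main} draws a center $v$ and takes a proximal step from it. Only $v$ depends on the deleted data. The algorithm aims for an unlearning penalty of order $a\Gamma$ and has two cases.

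In the \emph{smooth case}, $aA\le1$, the core is chosen so that the step on retained data lands exactly where a perturbed step on the original data would have landed. The adversary then has no influence on the core's output. In the \emph{Lipschitz case}, $aA>1$, the core is a ball around an empirical minimizer, and the step is taken by Algorithm~\ref{alg:sub} on a separate part of the data.

\begin{algorithm}[t]
\caption{Subsampled retraining $\Sub(S;s,\sigma,v)$}\label{alg:sub}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$ with $|S|\ge s\ge4$; weight $\sigma\ge0$; center $v\in\R^d$
\STATE Set $k\gets\lfloor s/4\rfloor$ and draw $t\sim\Unif\{k,\dots,2k-1\}$
\STATE Let $T$ consist of $t$ entries of $S$ drawn uniformly without replacement
\RETURN $\prox_T^\sigma(v)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Proximal core-swap}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $Z$; request $U\subseteq Z$; the parameters in \eqref{eq:params}
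\STATE $S\gets Z\setminus U$, \ $a\gets\max\{144^2\phi,\,1/n\}$
\IF{$a>1$}
\RETURN $\Sub(S;n_0,\lambda-\mu,w_0)$
\ENDIF
\STATE $M\gets\min\{A,1/a\}$, \ $\Lambda\gets16M\lambda$, \ $R\gets8\gamma L/\lambda$, \ $\tau\gets R\sqrt{a/M}$, \ $K\gets(72R/\tau)^d$, \ $\eta\gets Ke^{-\eps}$
\STATE $n_1\gets\lfloor n_0/2\rfloor$, \ $X\gets$ first $n_1$ entries of $Z$, \ $Y\gets$ first $n_1$ entries of $S$, \ $h\gets\hF_X-\hF_Y$
\STATE \emph{Cover, with probability $\eta$:} draw $c\sim\Unif(\hat w_Y+3R\bB)$ and $y\sim\Unif(6\tau\bB)$ independently, and set
\[v\gets V(c)+y,\qquad\text{where } V(c):=(1-\lambda/\Lambda)\prox_Y^\lambda(c)+(\lambda/\Lambda)\,c\]
\STATE \emph{Core, otherwise:} draw $y\sim\Unif(\tau\bB)$, and set
\[v\gets\begin{cases}\hat w_X+y-\Lambda^{-1}\nabla h\big(\prox_X^\Lambda(\hat w_X+y)\big)&\text{if }aA\le1\\ \hat w_X+y&\text{if }aA>1\end{cases}\]
\RETURN $\prox_Y^\Lambda(v)$ if $aA\le1$, and $\Sub(S\setminus Y;n_0-n_1,\Lambda,v)$ if $aA>1$
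\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees of Algorithm~\ref{alg:main}.}
The following theorem applies to every loss in Assumption~\ref{ass}.

\begin{theorem}[Main Upper Bound]\label{thm:ub}
Under Assumption~\ref{ass}, for every $\eps\ge0$ and $1\le m<n$ there is an $\eps$-unlearning algorithm with excess unlearning risk
\[
\alpha\lesssim\min\Big\{\frac{L^2}{\mu n_0},\frac{LD}{\sqrt{n_0}}\Big\}+\Gamma\phi .
\]
If $\mu>0$ and $\beta<\infty$, it can be implemented with $O(\kappa n\log n)$ gradient and projection queries.
\end{theorem}

The proof has four steps. Proposition~\ref{prop:sub} analyzes subsampled retraining. Proposition~\ref{prop:unl} establishes unlearning. Propositions~\ref{prop:core} and~\ref{prop:cover} bound the risks of the core and the cover. The cover's risk contains a factor $d$, which its probability $\eta\le2^{-d}$ absorbs.

\begin{proposition}[Subsampled Retraining]\label{prop:sub}
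Fix $v\in\R^d$ and $\sigma\ge0$, and let $J:=F_P+\frac\sigma2\|\cdot-v\|^2$ and $\bar\mu:=\mu+\sigma$. Let $4\le s\le N\le s+m$ and $Z\sim P^N$. Let $S\subseteq Z$ be chosen by any, possibly randomized, rule with $|S|\ge s$. Then
\[
\E\big[J(\Sub(S;s,\sigma,v))\big]-\min_\WW J\lesssim\frac{L^2}{\bar\mu}\Big(\frac1s+\min\Big\{1,\frac ms\Big\}^2\Big).
\]
\end{proposition}

\begin{proof}
Draw $x_1,\dots,x_{2k}$ from $S$ without replacement, and let $w_t:=\prox^\sigma_{(x_1,\dots,x_t)}(v)$. The output is distributed as $w_t$ for a uniform $t\in\{k,\dots,2k-1\}$. Note that $s/8\le k\le s/4$.

\emph{Step 1: removing the linear part.}
Let $w^\circ$ minimize $J$ and let $\psi:=\frac\sigma2\|\cdot-v\|^2$. Extend each loss to a convex $L$-Lipschitz function on $\R^d$ by $w\mapsto\min_{u\in\WW}\{f(u,z)+L\|w-u\|\}$. Every subgradient of an expectation of finite convex functions is the expectation of a measurable selection of their subgradients \cite{RW82}. The optimality condition at $w^\circ$ therefore gives subgradients $g_z$ of $f(\cdot,z)$ at $w^\circ$, with $\|g_z\|\le L$ and mean $\bar g:=\E_Pg_z$, such that
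\[
\chi(w):=\psi(w)-\psi(w^\circ)+\langle\bar g,w-w^\circ\rangle\ge0\qquad\text{on }\WW .
\]
Define $\ell(w,z):=f(w,z)-f(w^\circ,z)-\langle g_z,w-w^\circ\rangle$ and $\ell_P(w):=\E_P\ell(w,z)$. Then $\ell(\cdot,z)$ is $2L$-Lipschitz, and
\[
0\le\ell(w,z)\le2L\|w-w^\circ\|,\qquad J(w)-J(w^\circ)=\ell_P(w)+\chi(w).
\]
Let $\xi_t:=\frac1t\sum_{i\le t}g_{x_i}-\bar g$ and $\Xi:=\max_{k\le t\le2k}\|\xi_t\|\le2L$. Comparing $w_t$ with $w^\circ$ in the strongly convex objective that $w_t$ minimizes gives
\[
\frac1t\sum_{i\le t}\ell(w_t,x_i)+\chi(w_t)+\frac{\bar\mu}2\|w_t-w^\circ\|^2\le\|\xi_t\|\,\|w_t-w^\circ\|.
\]
All terms on the left are nonnegative. Hence, for $k\le t\le2k$,
\begin{equation}\label{eq:insample}
\|w_t-w^\circ\|\le\frac{2\Xi}{\bar\mu},\qquad\frac1t\sum_{i\le t}\ell(w_t,x_i)+\chi(w_t)\le\frac{\Xi^2}{2\bar\mu}.
\end{equation}
In particular $J(w_t)-J(w^\circ)\le10L^2/\bar\mu$, which proves the claim when $m>s$. From now on let $m\le s$ and $r:=m/s+s^{-1/2}$.

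The vector $\xi_k$ is a sum of three differences between means of $g$: subsample minus $S$, $S$ minus $Z$, and $Z$ minus $P$. Their root mean squares are at most $L/\sqrt k$, $2Lm/s$, and $L/\sqrt s$. Given $(Z,S)$, the sequence $(\xi_t)$ is a reverse martingale by exchangeability. Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\,\Xi^2\le4\,\E\|\xi_k\|^2\lesssim L^2r^2 .
\end{equation}

\emph{Step 2: the loss on the next sample.}
The objectives defining $w_t$ and $w_{t+1}$ differ by a $\frac{2L}{t+1}$-Lipschitz function. So (F2) gives $\|w_{t+1}-w_t\|\le2L/(\bar\mu k)$. By exchangeability, \eqref{eq:insample}, and \eqref{eq:doob}, for $k\le t<2k$,
\begin{equation}\label{eq:next}
\E\,\ell(w_t,x_{t+1})\le\E\Big[\frac1{t+1}\sum_{i\le t+1}\ell(w_{t+1},x_i)\Big]+\frac{4L^2}{\bar\mu k}\lesssim\frac{L^2r^2}{\bar\mu}.
\end{equation}

\emph{Step 3: change of measure.}
Let $Q$ be the law of $(x_1,\dots,x_{2k})$. Given $Z$, each tuple of $2k$ distinct positions is selected with probability at most $\prod_{j<2k}(s-j)^{-1}$. The entries of $Z$ at any fixed such tuple have law $P^{2k}$. Summing over tuples, we get for every event $E$
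\begin{equation}\label{eq:density}
Q(E)\le P^{2k}(E)\prod_{j=0}^{2k-1}\frac{N-j}{s-j}\le P^{2k}(E)\Big(1+\frac{2m}s\Big)^{s/2}\le e^mP^{2k}(E).
\end{equation}

\emph{Step 4: the population loss.}
For $\rho>0$, let $\ell^\rho:=\min\{\ell/(2L\rho),1\}$, let $\ell_P^\rho(w):=\E_P\ell^\rho(w,z)$, and set
\[
W_\rho:=\sum_{t=k}^{2k-1}\Big(\tfrac12\ell^\rho_P(w_t)-\ell^\rho(w_t,x_{t+1})\Big).
\]
Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E_{z\sim P}\,e^{-\ell^\rho(w,z)}\le e^{-\ell_P^\rho(w)/2}$ for every $w$. Under $P^{2k}$, the sample $x_{t+1}$ is independent of $x_1,\dots,x_t$, so conditioning successively gives $\E_{P^{2k}}e^{W_\rho}\le1$.

Let $\hat\rho$ be the smallest point of the grid $\{4Lj/(\bar\mu s):j=1,\dots,s\}$ that is at least $2\Xi/\bar\mu$. Summing over the grid and applying \eqref{eq:density} gives $\E_Qe^{W_{\hat\rho}}\le se^m$. Thus $Q(W_{\hat\rho}>m+\log s+u)\le e^{-u}$ for $u\ge0$. Together with \eqref{eq:doob}, this yields
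\[
\big(\E(W_{\hat\rho})_+^2\big)^{1/2}\le m+\log s+\sqrt2\lesssim sr,\qquad(\E\hat\rho^2)^{1/2}\lesssim Lr/\bar\mu .
\]
By \eqref{eq:insample}, $\ell(w_t,z)\le2L\hat\rho$ for all $z$, so the truncation at $\hat\rho$ has no effect. Cauchy--Schwarz and \eqref{eq:next} now give
\[
\frac1k\sum_{t=k}^{2k-1}\E\,\ell_P(w_t)=\frac{4L}k\E[\hat\rho\,W_{\hat\rho}]+\frac2k\sum_{t=k}^{2k-1}\E\,\ell(w_t,x_{t+1})\lesssim\frac{L^2r^2}{\bar\mu}.
\]
The same bound holds for $\E\chi(w_t)$ by \eqref{eq:insample} and \eqref{eq:doob}. Adding the two finishes the proof.
\end{proof}

We turn to Algorithm~\ref{alg:main} with $a\le1$, and first record what its parameter choices imply. Since $1\le M\le1/a$,
\begin{equation}\label{eq:tau}
\Lambda\ge16\lambda,\qquad aR\le\tau\le R,\qquad\lambda R^2=64\Gamma,\qquad\Lambda\tau^2=1024\,a\Gamma .
\end{equation}
Also $R/\tau=\min\{1/a,\sqrt{A/a}\}$ and $a\ge144^2\phi$, so $K\le2^{-d}\min\{\phi^{-d},(A/\phi)^{d/2}\}$. Depending on which branch defines $\phi$, the number $e^{-\eps}$ equals $\phi^{d+1}$ or $\phi(\phi/A)^{d/2}$. In either case,
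\begin{equation}\label{eq:eta}
\eta\le2^{-d}\phi<1 .
\end{equation}
Finally, up to order, $Y$ arises from $X$ by replacing at most $\min\{m,n_1\}$ entries. We have $\min\{1,m/n_1\}\le\min\{1,3m/n_0\}\le4\gamma$. Using (F2) for the last claim,
\begin{equation}\label{eq:h}
h\text{ is }8\gamma L\text{-Lipschitz},\quad\nabla h\text{ is }8\gamma\beta\text{-Lipschitz if }\beta<\infty,\quad\|\hat w_X-\hat w_Y\|\le\min\{8\gamma L/\mu,D\}\le R .
\end{equation}

\begin{proposition}\label{prop:unl}
Algorithm~\ref{alg:main} satisfies $\eps$-unlearning.
\end{proposition}

\begin{proof}
If $a>1$, the output depends only on $S$. Suppose $a\le1$. Let $\pi$ and $\nu$ be the laws of $v$ in the core and in the cover. We show that $\pi\le K\nu$.

Since $\hat w_X$ minimizes $\hF_Y+h$, it also minimizes the convex function $\hF_Y+8\gamma L\|\cdot-\hat w_X\|$ over $\WW$. By the subdifferential sum rule, it minimizes $\hF_Y+\langle b,\cdot\rangle$ for some $b$ with $\|b\|\le8\gamma L=\lambda R$. In the smooth case, the first-order optimality condition lets us take $b=\nabla h(\hat w_X)$. Put
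\[
c_0:=\hat w_X-b/\lambda,\qquad v_0:=\hat w_X-b/\Lambda .
\]
By (F1), $\prox_Y^\lambda(c_0)=\hat w_X$, and so $V(c_0)=v_0$. By \eqref{eq:h}, $\|c_0-\hat w_Y\|\le2R$.

\emph{The cover.} The ball $c_0+\tau\bB$ lies in $\hat w_Y+3R\bB$, so $c$ falls in it with probability $(\tau/3R)^d$. The map $V$ is $1$-Lipschitz by (F1). On this event, therefore, $\|V(c)-v_0\|\le\tau$, and $V(c)+6\tau\bB$ contains $v_0+4\tau\bB$. Hence
\begin{equation}\label{eq:cover}
\nu\text{ has density at least }\frac{(\tau/18R)^d}{\Vol(\tau\bB)}=\frac{4^d}{K\Vol(\tau\bB)}\text{ on }v_0+4\tau\bB .
\end{equation}

\emph{The core.} We claim that
\begin{equation}\label{eq:core}
\pi\text{ is supported on }v_0+2\tau\bB\text{ and has density at most }2^d/\Vol(\tau\bB).
\end{equation}
In the Lipschitz case, $M=1/a$ and $\|\hat w_X-v_0\|\le\lambda R/\Lambda=\tau/16$, so \eqref{eq:core} holds. In the smooth case, $M=A$ and $\Lambda\ge16\gamma\beta$. Write $v=\Phi(y)$. By (F1) and \eqref{eq:h}, $\Phi$ is the identity plus a $\frac12$-Lipschitz map, so
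\[
\tfrac12\|y-y'\|\le\|\Phi(y)-\Phi(y')\|\le\tfrac32\|y-y'\|.
\]
Moreover $\Phi(0)=v_0$, because $\prox_X^\Lambda(\hat w_X)=\hat w_X$. The upper inequality gives the support claim. The lower one gives $\Vol(\Phi^{-1}(E))\le2^d\Vol(E)$ for Borel sets $E$, which is the density claim.

Together, \eqref{eq:cover} and \eqref{eq:core} give $\pi\le K\nu$. Since $K\ge1$, the law $(1-\eta)\pi+\eta\nu$ of $v$ lies between $\eta\nu$ and $K\nu$. The measure $\nu$ depends only on $S$, so the same bounds hold for the run on $(\emptyset,S)$. The two laws of $v$ are thus within a factor $K/\eta=e^\eps$ of each other. The last line of the algorithm uses only $v$, $S$, and fresh randomness, so it preserves this property.
\end{proof}

In the next two propositions, $a\le1$, $Z\sim P^N$ with $n_0\le N\le n$, and the request is arbitrary subject to $|S|\ge n_0$. We write $w^*$ for the minimizer of $F_P$. Set $Z':=Z\setminus X$ and $S':=S\setminus Y$. The entries of $X$ that survive deletion come first in $S$, so they belong to $Y$. Therefore
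\begin{equation}\label{eq:split}
S'\subseteq Z',\qquad n_0-n_1\le|S'|\le|Z'|\le n_0-n_1+m .
\end{equation}

\begin{proposition}[Risk of the Core]\label{prop:core}
Conditioned on the core branch, the output $w$ satisfies $\E\,\Delta F_P(w)\lesssim L^2/(\mu n_0)+a\Gamma$.
\end{proposition}

\begin{proof}
For fixed $y$, let $u_y:=\prox_X^\Lambda(\hat w_X+y)$. Replacing one entry of $X$ moves $\hat w_X$ by at most $2L/(\mu n_1)$, by (F2). The objective defining $u_y$ is $(\mu+\Lambda)$-strongly convex, and it changes by a function with Lipschitz constant at most $2L/n_1+2L\Lambda/(\mu n_1)$. So $u_y$ also moves by at most $2L/(\mu n_1)$. Comparing $u_y$ with $\hat w_X$ gives
\[
\hF_X(u_y)\le\hF_X(\hat w_X)+\tfrac\Lambda2\|y\|^2\le\hF_X(w^*)+\tfrac\Lambda2\|y\|^2 .
\]
Since $X\sim P^{n_1}$, (F3) yields
\begin{equation}\label{eq:uy}
\E\,\Delta F_P(u_y)\le\frac{2L^2}{\mu n_1}+\frac\Lambda2\|y\|^2 .
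\end{equation}

In the smooth case, the choice of $v$ gives
\[
\nabla\hF_Y(u_y)+\Lambda(u_y-v)=\nabla\hF_X(u_y)+\Lambda(u_y-\hat w_X-y).
\]
The optimality condition defining $u_y$ is therefore also the optimality condition for $\prox_Y^\Lambda(v)$. So $w=u_y$, and the claim follows from \eqref{eq:uy} and \eqref{eq:tau}.

In the Lipschitz case, condition on $X$ and $y$. This fixes $v$, while $Z'$ remains i.i.d. By \eqref{eq:split}, Proposition~\ref{prop:sub} applies to $S'\subseteq Z'$ with $s=n_0-n_1$ and $\sigma=\Lambda$. Using $F_P\le J$ and $\min J\le J(\hat w_X)$, we get
\[
\E[F_P(w)\mid X,y]\le F_P(\hat w_X)+\frac{\Lambda\tau^2}2+O\Big(\frac{L^2}\Lambda\Big(\frac1{n_0}+\gamma^2\Big)\Big).
\]
Here $\Lambda\ge\mu$ and $\gamma^2L^2/\Lambda=a\Gamma/16$. Since $\hat w_X=u_0$, \eqref{eq:uy} and \eqref{eq:tau} complete the proof.
\end{proof}

For the cover, a dimension-dependent bound is enough. Given a dataset $T$, define
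\[
\cE(T):=\sup_{w\in\WW}\Big\{\big|\hF_T(w)-\hF_T(w^*)-\Delta F_P(w)\big|-\tfrac12\Delta F_P(w)\Big\}\ge0 .
\]

\begin{lemma}[Localized Uniform Convergence]\label{lem:uc}
Let $t\ge n_0/16$. Suppose that, up to order, $T$ arises from $T'\sim P^t$ by arbitrarily replacing at most $m$ entries. Then $\E\,\cE(T)\lesssim\Gamma+dL^2/(\mu n_0)$.
\end{lemma}

\begin{proof}
Let $G(w):=\hF_{T'}(w)-\hF_{T'}(w^*)-\Delta F_P(w)$. The function $\hF_T-\hF_{T'}$ has Lipschitz constant at most $2L\min\{1,m/t\}\le34\gamma L$. Since $\Delta F_P(w)\ge\frac\mu2\|w-w^*\|^2$,
\[
\cE(T)\le\sup_{0\le\rho\le D}\Big\{34\gamma L\rho-\frac\mu8\rho^2\Big\}+\sup_{w\in\WW}\Big\{|G(w)|-\frac\mu8\|w-w^*\|^2\Big\}.
\]
The first supremum is $O(\min\{\gamma^2L^2/\mu,\gamma LD\})=O(\Gamma)$.

For the second, let $B(\rho):=\sup\{|G(w)|:w\in\WW,\ \|w-w^*\|\le\rho\}$. By Hoeffding's inequality, $G(w)-G(w')$ has sub-Gaussian norm $O(L\|w-w'\|/\sqrt t)$, and $G(w^*)=0$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver18} then gives $B(\rho)\lesssim L\rho(\sqrt d+u)/\sqrt t$ with probability at least $1-2e^{-u^2}$. Hence $\E B(\rho)^3\lesssim(\mu\rho_0\rho)^3$, where $\rho_0:=(L/\mu)\sqrt{d/t}$. With $\rho_j:=2^j\rho_0$, the second supremum is at most
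\[
B(\rho_0)+\sum_{j\ge1}\big(B(\rho_j)-\mu\rho_j^2/32\big)_+ .
\]
Because $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$, the term with index $j$ has mean $O(2^{-j}\mu\rho_0^2)$. The total is $O(\mu\rho_0^2)=O(dL^2/(\mu n_0))$.
\end{proof}

\begin{proposition}[Risk of the Cover]\label{prop:cover}
Conditioned on the cover branch, the output $w$ satisfies $\E\,\Delta F_P(w)\lesssim\Gamma+dL^2/(\mu n_0)$.
\end{proposition}

\begin{proof}
The output is $w=\prox_T^\Lambda(v)$, where $T$ is either $Y$ or the subsample of $S'$ drawn by Algorithm~\ref{alg:sub}. Lemma~\ref{lem:uc} applies to $Y$, with $T'=X$. It also applies to the subsample, given its size $t\ge n_0/16$. To see this, permute $Z'$ uniformly, let $T'$ be the first $t$ entries, and let $T$ be the first $t$ entries that lie in $S'$. By \eqref{eq:split}, these differ in at most $m$ entries.

Let $u:=\prox_Y^\lambda(c)$. Comparing $u$ with $\hat w_Y$ gives $\hF_Y(u)+\frac\lambda2\|u-c\|^2\le\hF_Y(\hat w_Y)+\frac92\lambda R^2$. Thus $\|u-c\|\le3R$ and $\hF_Y(u)-\hF_Y(w^*)\le\frac92\lambda R^2$, so
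\[
\Delta F_P(u)\le9\lambda R^2+2\cE(Y).
\]
Next, $\|v-u\|\le3R\lambda/\Lambda+6\tau$, so $\Lambda\|v-u\|^2\lesssim\Gamma$ by \eqref{eq:tau}. Comparing $w$ with $u$ gives $\hF_T(w)\le\hF_T(u)+\frac\Lambda2\|u-v\|^2$. Applying the definition of $\cE(T)$ at both points,
\[
\tfrac12\Delta F_P(w)\le\tfrac32\Delta F_P(u)+2\cE(T)+O(\Gamma)\lesssim\Gamma+\cE(Y)+\cE(T).
\]
Take expectations and apply Lemma~\ref{lem:uc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
\textbf{Reductions.} If $\mu>0$, then $\frac\mu2\|w-w^*\|^2\le\Delta F_P(w)\le L\|w-w^*\|$, so every point of $\WW$ is within $2L/\mu$ of $w^*$. In all cases, then, $\Delta F_P\le\min\{2L^2/\mu,LD\}$. For $n_0<8$ it suffices to output $w_0$.

If $\mu<\mu_0:=L/(D\sqrt{n_0})$, add $\frac{\mu_0}2\|w-w_0\|^2$ to every loss. This changes excess risks by at most $LD/(2\sqrt{n_0})$. The new losses satisfy Assumption~\ref{ass} with $(2L,\mu_0,\beta+\mu_0)$ in place of $(L,\mu,\beta)$. Their parameters obey $\lambda'\ge\max\{\lambda,\mu_0\}$, $\Gamma'\le4\Gamma$, and $A'\le A+1\le2A$, so $\phi'\le2\phi$. Their condition number is at most $\kappa+1$, and $L^2/(\mu_0n_0)=LD/\sqrt{n_0}$. It therefore suffices to prove the bound $O(L^2/(\mu n_0)+\Gamma\phi)$ for Algorithm~\ref{alg:main} when $\mu>0$ and $n_0\ge8$.

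\textbf{Unlearning.} See Proposition~\ref{prop:unl}.

\textbf{Excess risk.} If $a>1$, then $\phi>144^{-2}$, and Proposition~\ref{prop:sub} bounds the risk by
\[
\frac{(\lambda-\mu)D^2}2+O\Big(\frac{L^2}\lambda\Big(\frac1{n_0}+\gamma^2\Big)\Big)\lesssim\frac{L^2}{\mu n_0}+\Gamma\phi .
\]
Here we used that $\lambda D^2=\Gamma$ whenever $\lambda>\mu$. If $a\le1$, then Propositions~\ref{prop:core} and~\ref{prop:cover} and \eqref{eq:eta} bound the risk by a constant times
\[
\frac{L^2}{\mu n_0}+a\Gamma+2^{-d}\phi\Big(\Gamma+\frac{dL^2}{\mu n_0}\Big)\lesssim\frac{L^2}{\mu n_0}+\Gamma\phi ,
\]
because $d2^{-d}\le1$ and $\Gamma/n\le L^2/(\mu n)$.

\textbf{Runtime.} Let $\beta<\infty$. We show that approximate minimizers suffice. Put $\zeta:=\min\{\tau,L/(\mu n)\}$, or $\zeta:=L/(\mu n)$ if $a>1$. Solve every minimization to distance $\zeta/2$ by projected gradient descent started at $w_0$. This solver is deterministic, so the cover and the final step still use the data only through $S$ and $v$. By (F1) and \eqref{eq:h}, the computed $v$ is within $\zeta$ of the exact one in both branches. In the core branch, add one further independent $\Unif(\zeta\bB)$ vector to the computed $v$.

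The bound \eqref{eq:cover} still holds, since its proof only needs the computed $V(c)$ to be within $2\tau$ of $v_0$. The new core is supported on $v_0+4\tau\bB$. By \eqref{eq:core}, its density at any $x$ is at most
\[
\pi(x+2\zeta\bB)/\Vol(\zeta\bB)\le4^d/\Vol(\tau\bB).
\]
So the core is still at most $K$ times the cover, and pure $\eps$-unlearning is preserved. The output moves by at most $3\zeta$, which adds at most $3L^2/(\mu n)$ to the risk.

There are $O(1)$ minimizations, each with condition number at most $\kappa$. After $j$ steps, projected gradient descent has reduced the squared distance by a factor $e^{-j/\kappa}$ \cite[Theorem 3.10]{Bub15}. The diameter of $\WW$ is at most $4\min\{L/\mu,D\}$. Since $\tau\ge aR\ge R/n$, we have $\zeta\ge\min\{L/\mu,D\}/n^2$. Hence $O(\kappa\log n)$ steps suffice, each using at most $n$ gradients and one projection.
\end{proof}

\section{Lower Bounds for $(\eps,\delta)$-Unlearning}

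We now show that Theorem~\ref{thm:ub} cannot be improved, even if $\delta$ is a constant.

\begin{theorem}\label{thm:lb}
Let $d\ge1$, $1\le m<n$, $\eps\ge0$, and $\delta\le1/2$, and let $L,D,\mu,\beta$ satisfy $\beta\ge\lambda$. There are a domain and a loss obeying Assumption~\ref{ass} on which every $(\eps,\delta)$-unlearning algorithm has excess unlearning risk
\[
\alpha\gtrsim\min\Big\{\frac{L^2}{\mu n_0},\frac{LD}{\sqrt{n_0}}\Big\}+\Gamma\phi .
\]
\end{theorem}

Since $\beta\ge\mu$ always holds, the hypothesis $\beta\ge\lambda$ excludes only classes of nearly linear losses, those with $\beta D<\gamma L$. It is no restriction in the setting of \cite{RKL26}, where $D$ is not prescribed.

\begin{corollary}\label{cor}
Let $n-m=\Omega(n)$ and $\delta\le1/2$. The minimax excess unlearning risk over $L$-Lipschitz, $\mu$-strongly convex, $\beta$-smooth losses is given by \eqref{eq:new}, with constants depending only on a lower bound for $(n-m)/n$. This holds whether or not population minimizers are required to be stationary.
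\end{corollary}

\paragraph{Lower-bound intuition.}
As in \cite{RKL26}, a rare type of sample determines the optimum $\theta$, and the adversary deletes every sample of that type. In our instance these samples also carry a Huber loss centered at $\theta$. A low-risk output must then lie closer to $\theta$ than it would for a quadratic loss. This lets us pack more candidates for $\theta$, and the run on the retained data must put mass near each of them.

\textbf{Proof of Theorem~\ref{thm:lb}.} We treat the two terms separately, beginning with the hard loss for the second. Let $p:=\gamma/8$ and $r:=pL/(4\lambda)$, so that $\lambda r^2=\Gamma/1024$. Take $\WW:=\min\{D/2,L/(2\lambda)\}\bB$, which contains $r\bB$, and $\ZZ:=\{\perp\}\cup r\bB$. Let $H(x):=\int_0^x\min\{(\beta-\lambda)u,L/4\}\,du$, with $H(x)=Lx/4$ if $\beta=\infty$. Define
\begin{equation}\label{eq:hard}
f(w,\perp):=\frac\lambda2\|w\|^2,\qquad f(w,\theta):=\frac\lambda2\|w\|^2-\frac\lambda p\langle\theta,w\rangle+H(\|w-\theta\|).
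\end{equation}
Let $P_\theta$ put mass $p$ on $\theta$ and mass $1-p$ on $\perp$.

\begin{lemma}\label{lem:hard}
The loss \eqref{eq:hard} satisfies Assumption~\ref{ass}. If $t>0$ and $\|w-\theta\|\ge tr$, then
\[
\Delta F_{P_\theta}(w)\ge\frac{\lambda r^2}{16}\min\{At^2,t\}.
\]
\end{lemma}

\begin{proof}
The three terms of $f(\cdot,\theta)$ have Lipschitz constants at most $L/2$, $L/4$, and $L/4$ on $\WW$. The function $H(\|\cdot\|)$ is convex. For finite $\beta$, its gradient at $x$ is the projection of $(\beta-\lambda)x$ onto $\frac L4\bB$, which is $(\beta-\lambda)$-Lipschitz in $x$. Since $\mu\le\lambda\le\beta$, Assumption~\ref{ass} holds.

Completing the square gives $\Delta F_{P_\theta}(w)=\frac\lambda2x^2+pH(x)$ with $x=\|w-\theta\|$. The integrand defining $H$ is concave, so $H(x)\ge\frac12\min\{(\beta-\lambda)x^2,Lx/4\}$. Therefore
\[
\Delta F_{P_\theta}(w)\ge\tfrac12\min\big\{((1-p)\lambda+p\beta)x^2,\ pLx/4\big\}.
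\]
It remains to note that $(1-p)\lambda+p\beta\ge\lambda A/8$ and $pL/4=\lambda r$.
\end{proof}

\begin{lemma}\label{lem:pack}
For the loss \eqref{eq:hard}, every $(\eps,\delta)$-unlearning algorithm with $\delta\le1/2$ has excess unlearning risk $\alpha\gtrsim\Gamma\phi$.
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Put $x:=128\alpha/(\lambda r^2)$. It suffices to show $x\ge\phi/16$, so assume $x<1/16$. Let $t:=\max\{x,\sqrt{x/A}\}\le1/4$.

Take a maximal subset $\Theta$ of the shell $\{r/2\le\|\theta\|\le r\}$ whose points are more than $2tr$ apart. The balls of radius $2tr$ around these points cover the shell, so $|\Theta|\ge\frac12(2t)^{-d}$. The balls $E_\theta:=\theta+tr\bB$ are disjoint, and all their points have norm at least $r/4$.

Fix $\theta\in\Theta$ and draw $Z\sim P_\theta^n$. The adversary deletes exactly $m$ entries, taking copies of $\theta$ first. The expected number of copies is $m/8$. By Markov's inequality, the retained dataset is $\perp^{n_0}$ with probability at least $7/8$. By Lemma~\ref{lem:hard}, outputs outside $E_\theta$ have excess risk at least $\lambda r^2x/16=8\alpha$. So the output lies in $E_\theta$ with probability at least $7/8$.

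Let $Q$ be the law of $\talg(\emptyset,\perp^{n_0})$. Applying the unlearning guarantee to each $Z$ whose retained dataset is $\perp^{n_0}$,
\[
\tfrac34\le\Pr\big(\talg(U,Z)\in E_\theta,\ Z\setminus U=\perp^{n_0}\big)\le e^\eps Q(E_\theta)+\delta .
\]
Thus $Q(E_\theta)\ge e^{-\eps}/4$. The utility guarantee for the point mass at $\perp$, with $N=n_0$, now gives
\[
\alpha\ge\frac\lambda2\E_{w\sim Q}\|w\|^2\ge\frac{\lambda r^2}{32}\sum_{\theta\in\Theta}Q(E_\theta)\ge\frac{\lambda r^2}{256}(2t)^{-d}e^{-\eps}.
\]
Equivalently, $2x(2t)^d\ge e^{-\eps}$. If $t=x$, this gives $x\ge\frac12e^{-\eps/(d+1)}$. If $t=\sqrt{x/A}$, it gives $(4x)^{(d+2)/2}\ge A^{d/2}e^{-\eps}$. In both cases $x\ge\phi/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb} and Corollary~\ref{cor}]
The sampling term is classical \cite{NY83}, and we include the short argument. Take $\WW=\min\{D/2,L/(2\mu)\}\bB$ and $f(w,z)=\frac\mu2\|w\|^2-\frac L2z\langle e_1,w\rangle$ for $z\in\{\pm1\}$. This loss satisfies Assumption~\ref{ass}. Let $P_\pm$ have mean $\pm b$, where $b:=1/(4\sqrt{n_0})$.

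The Kullback--Leibler divergence between $P_+^{n_0}$ and $P_-^{n_0}$ is at most $3b^2n_0=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. So for one of the two signs, the output $w=\talg(\emptyset,Z)$ on $Z\sim P_\pm^{n_0}$ has $\pm\langle e_1,w\rangle\le0$ with probability at least $1/4$. On that event $F_{P_\pm}(w)\ge0$. On the other hand, with $\rho:=\min\{D/2,Lb/(2\mu)\}$, we have $F_{P_\pm}(\pm\rho e_1)\le-Lb\rho/4$. Hence
\[
\alpha\ge Lb\rho/16\gtrsim\min\{L^2/(\mu n_0),LD/\sqrt{n_0}\}.
\]
Theorem~\ref{thm:lb} follows by using this loss or the one in Lemma~\ref{lem:pack}, whichever gives the larger bound.

For the corollary, $\lambda\ge\mu$ implies $\Gamma\le\gamma^2L^2/\mu$ and $A\le1+\gamma\kappa$. So Theorem~\ref{thm:ub} gives the upper bound in \eqref{eq:new} for every $D$. For the lower bound take $D=L/\mu$, so that $\lambda=\mu$ and $\WW=\frac L{2\mu}\bB$. Both hard losses are then $\frac\mu2\|w\|^2$ plus a convex function that is $(L/2)$-Lipschitz on all of $\R^d$. For every $P$, the unconstrained minimizer of $F_P$ therefore lies in $\WW$, and it is stationary.
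\end{proof}

\section{Conclusion}

We have found the minimax excess risk of unlearning for convex Lipschitz losses up to universal constants, with or without smoothness and strong convexity. This closes the condition-number gap of \cite{RKL26} at the same gradient complexity, up to logarithmic factors. Conditioning does not affect the cost of exact unlearning. For weak unlearning guarantees it matters through the curvature of the deleted samples alone.

Some questions remain. We do not know whether ordinary retraining, with no subsampling, attains the rate of Proposition~\ref{prop:sub} in high dimension. Our lower bound does not cover classes of nearly linear losses with $\beta D<\gamma L$. Finally, like the algorithm of \cite{RKL26}, ours stores the whole dataset, and we do not address limited storage.

\appendix
\section{Additional Related Work}\label{app}

\paragraph{Other unlearning guarantees.}
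Ullah and Arora \cite{UA23} treat smooth and nonsmooth SCO, trading population risk against the time needed to unlearn. Xie, Zhang, and Li \cite{XZL26} prove minimax bounds for least squares when only a small part of the retained data is available, with no indistinguishability constraint. Other recent work calibrates noise to the retained set \cite{HMS26}, studies the optimization complexity of second-order unlearning \cite{DK26}, or optimizes Gaussian mechanisms for repeated deletions \cite{KX26}. These questions differ from the unrestricted minimax problem studied here.

\paragraph{Adaptive contamination.}
Exact unlearning against adversarial requests amounts to learning under adaptive subtractive contamination. Blanc and Valiant \cite{BV24}, following \cite{BLMT22}, show that subsampling reduces adaptive adversaries to oblivious ones for every statistical task, at a polynomial cost in sample size. Proposition~\ref{prop:sub} uses convexity to lose only a constant factor. Gao et al.\ \cite{GLZW25} study robust SCO with gradients of bounded covariance, where the optimal rate depends on the dimension.

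\paragraph{Tools from privacy and learning theory.}
Inequality \eqref{eq:density} is used in the same way as a max-information bound \cite{DFH15}. The exponential inequality that follows it is standard in online-to-batch conversion \cite{Zha05}. The change of variables in our smooth core is modeled on objective perturbation \cite{CMS11}. Refining an estimate by a regularized step on fresh data is the localization idea used in private SCO \cite{FKT20}. For $d=1$, the two exponents in $\phi$ are those of the staircase mechanism under absolute and squared error \cite{GV12}.

\end{document}
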